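\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Pp}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\,\mathrm d}

\title{Least favorable copulas for Wilcoxon-Mann-Whitney tests\\ of stochastic dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When observations come in pairs, the null distribution of the one-sided Wilcoxon-Mann-Whitney statistic depends on an unknown copula. We prove that, at every level up to 10\%, its asymptotic critical value can only fall when the copula increases pointwise. Critical values tabulated for independent samples therefore control asymptotic size uniformly over all positively quadrant dependent pairs, even if the pairing is not observed. Under unrestricted dependence the countermonotone copula is exactly least favorable. The proof rests on a new comparison inequality for the tail probabilities of integrated positive parts of Gaussian processes. The Kolmogorov-Smirnov test has neither property: positive quadrant dependence can make it over-reject at every level, and its least favorable copula in the far tail is a half-turn of the circle.

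\medskip\noindent\emph{Keywords:} Copula; Gaussian comparison; Matched pairs; Stochastic dominance; Wilcoxon-Mann-Whitney test.\quad \emph{JEL:} C12, C14.
\end{abstract}

\section{Introduction}

Comparisons of distributions in economics are often based on samples that share some or all of their units. The distribution-free tests of first-order stochastic dominance in Schmid and Trede (1996) and Barrett and Donald (2003) assume independent samples. The usual response to dependence is to resample the pairs, as in Linton, Maasoumi and Whang (2005) and Linton, Song and Whang (2010). Beare and Clarke (2026) take this route for the one-sided Wilcoxon-Mann-Whitney (WMW) statistic, which measures the area between the P-P plot and the 45-degree line where the former is higher. They show that its limit distribution under matched pairs depends on the copula, and they replace the Schmid-Trede table with a bootstrap.

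This leaves open what dependence actually does to the test. Which copulas raise the critical value, and which is the worst? Is it safe to ignore positive dependence? Resampling cannot answer these questions. It is also unavailable when the links between observations have been withheld, as in successive public releases of a rotating panel.

The present article answers them for the WMW statistic at all conventional levels. Proposition~\ref{prop:main} shows that, among all copulas lying above a given copula $C_0$, the least favorable is $C_0$ itself. If $C_0$ is the product copula, the class consists of the positively quadrant dependent copulas of Lehmann (1966). Over this class the Schmid-Trede test, unchanged, has asymptotic size equal to its nominal level. If $C_0$ is the lower Fr\'echet-Hoeffding bound, the class consists of all copulas, and the smallest valid critical value is a quantile of the positive area of a Brownian motion. Neither result requires the pairs to be identified. Proposition~\ref{prop:contact} shows that contact set estimation also remains available without them.

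For the ordinary Wilcoxon statistic, which has a normal limit, conservativeness under positive dependence is a matter of comparing variances; see Hollander, Pledger and Lin (1974). The statistic here is a nonlinear functional of a Gaussian process. Raising the copula lowers the covariance kernel of that process entry by entry, and the standard comparison theorems do not convert this into a comparison of tail probabilities. The difference of the kernels need not be positive semidefinite. The inequality of Slepian (1962) concerns suprema of processes with equal variances. The directionally convex ordering in M\"uller (2001) compares expectations of increasing convex functions of the statistic, which does not order its quantiles. Proposition~\ref{prop:gauss} supplies the missing inequality. It holds for arbitrary centered Gaussian processes with continuous paths and is, to our knowledge, new. Like the comparison of Gaussian quadratic forms in Sz\'ekely and Bakirov (2003), it holds in the upper tail only.

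The closest recent work is Hang, Tang, Wang and Wang (2026), which studies kernel two-sample tests with hidden pairing. They bound the worst-case critical value using spectral and transport inequalities, and in general a gap remains between their bounds and the worst case. Here the worst case is found exactly, and it is found under one-sided restrictions on dependence as well.

Section~\ref{sec:stat} describes the setting and Section~\ref{sec:crit} states the main results. Section~\ref{sec:KS} shows that the conclusions depend on the choice of statistic: for the one-sided Kolmogorov-Smirnov (KS) test, positive quadrant dependence is unsafe and countermonotonicity is not the worst case. Section~\ref{sec:final} records what remains open. All proofs are in Section~\ref{sec:proofs}.

\section{The one-sided Wilcoxon-Mann-Whitney statistic}\label{sec:stat}

\subsection{Distributional assumptions and sampling framework}

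We observe $\{X_i^1\}_{i=1}^{n_1}$ with cdf $F_1$ and $\{X_i^2\}_{i=1}^{n_2}$ with cdf $F_2$. The null hypothesis $\mathrm H_0$ is that $F_1\le F_2$ everywhere. Sample sizes depend on an index $n\to\infty$.

\begin{assumption}\label{ass}
$F_1$ and $F_2$ are continuous. For some $n_0\le n_1\wedge n_2$, the pairs $(X_i^1,X_i^2)$ with $i\le n_0$ and the remaining single observations are mutually independent. Moreover $n_1\wedge n_2\to\infty$ and $\kappa_n=2n_0/(n_1+n_2)\to\kappa\in[0,1]$.
\end{assumption}

Matched pairs correspond to $\kappa=1$ and independent samples to $\kappa=0$. Different pairs may have different copulas, and we write $C$ for their average, which is arbitrary if $n_0=0$. The cdfs and copulas may vary with $n$. Let
\[
\Pi(u,v)=uv,\qquad C_-(u,v)=(u+v-1)_+,\qquad C^\kappa=\kappa C+(1-\kappa)\Pi ,
\]
where $t_+=\max\{t,0\}$. Every copula satisfies $C\ge C_-$ pointwise. Positive quadrant dependence means $C\ge\Pi$. We write $\phi$ and $\Phi$ for the standard normal density and cdf, and $\bar\Phi=1-\Phi$.

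\subsection{Test statistics and their asymptotic distributions}

Let $\hat F_1,\hat F_2$ be the empirical cdfs and let $T_n=n_1n_2/(n_1+n_2)$. The one-sided WMW and KS statistics are
\[
\hat S=T_n^{1/2}\int(\hat F_1-\hat F_2)_+\dd\hat F_2,\qquad \hat M=T_n^{1/2}\sup_x\big(\hat F_1(x)-\hat F_2(x)\big).
\]
For a copula $C$, let $G_C$ be the centered Gaussian process on $[0,1]$ with continuous paths and covariance kernel
\begin{equation}\label{eq:kernel}
K_C(u,v)=u\wedge v-\tfrac12\big(C(u,v)+C(v,u)\big).
\end{equation}
Thus $G_\Pi$ is a Brownian bridge. Define
\[
S(C)=\int_0^1G_C(u)_+\dd u,\qquad M(C)=\sup_uG_C(u),
\]
and let $c_{1-\alpha}(C)$ be the $(1-\alpha)$-quantile of $S(C)$. The following standard fact is stated in the form needed for uniformity.

\begin{lemma}\label{lem:limit}
Suppose that Assumption~\ref{ass} and $\mathrm H_0$ hold, and that the average copula converges uniformly to $C$. Then $\hat S$ and $\hat M$ are almost surely bounded above by random variables converging in distribution to $S(C^\kappa)$ and $M(C^\kappa)$ respectively. The bounds are equalities if $F_1=F_2$.
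\end{lemma}

We use one further fact without comment. If $G$ is a centered Gaussian process with continuous paths and $\mu$ is a finite measure, then $\int G_+\dd\mu$ and $\sup G_+$ have no atoms in $(0,\infty)$. Unless they vanish almost surely, their cdfs are strictly increasing there. This follows from Theorem 11.1 of Davydov, Lifshits and Smorodina (1998), because zero belongs to the support of $G$.

\section{Critical values under unknown dependence}\label{sec:crit}

\subsection{A Gaussian comparison inequality}

Set $z_1=1.28$, and set $z_p=\sqrt{2p}$ for $p>1$. Note that $\bar\Phi(z_1)>0.1$.

\begin{proposition}\label{prop:gauss}
Let $G$ and $G'$ be centered Gaussian processes on $[0,1]$ with continuous paths such that
\[
\E\,G(u)G(v)\le\E\,G'(u)G'(v)\quad\text{for all }u,v .
\]
Let $\mu$ be a finite Borel measure on $[0,1]$ and let $p\ge1$. Then
\[
\Pp\Big(\int G_+^p\dd\mu>x\Big)\le\Pp\Big(\int (G')_+^p\dd\mu>x\Big)
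\]
for every $x$ at which the right-hand side is less than $\bar\Phi(z_p)$.
\end{proposition}

Gaussian vectors of any dimension are covered by taking $\mu$ discrete. The variances may differ and the covariances may have either sign. Some restriction on $x$ is necessary. If $Z$ is standard normal and the two vectors are $(Z,-Z)$ and $(Z,Z)$, then for $p=1$ and unit weights the two sides are $2\bar\Phi(x)$ and $\bar\Phi(x/2)$, so the inequality fails for small $x>0$. Proposition~\ref{prop:KS}(iii) below implies that no positive threshold can serve for all $p$.

We apply the case $p=1$. The case $p=2$ covers limits of one-sided Cram\'er-von Mises type, such as that of the Linton-Song-Whang statistic with an integrable weight, at levels below $\bar\Phi(2)\approx0.023$.

\subsection{Least favorable copulas}

For a copula $C_0$, let $\mathcal P_n(C_0)$ be the set of all distributions of the data that conform to Assumption~\ref{ass} and satisfy $\mathrm H_0$ and $C\ge C_0$.

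\begin{proposition}\label{prop:main}
Let $\alpha\in(0,0.1]$. If $C\ge C_0$ then $c_{1-\alpha}(C)\le c_{1-\alpha}(C_0)$. Moreover, unless $G_{C_0^\kappa}$ vanishes identically,
\[
\lim_{n\to\infty}\ \sup_{\Pp\in\mathcal P_n(C_0)}\Pp\big(\hat S>c_{1-\alpha}(C_0^\kappa)\big)=\alpha .
\]
The limit is attained at $F_1=F_2$ and $C=C_0$, and no smaller constant critical value controls asymptotic size over $\mathcal P_n(C_0)$.
\end{proposition}

Two choices of $C_0$ are of particular interest.

\emph{Positive dependence.} Take $C_0=\Pi$. Then $C_0^\kappa=\Pi$ for every $\kappa$, and the critical values are those of Schmid and Trede (1996): to two decimals, $0.39$, $0.48$ and $0.68$ at the 10\%, 5\% and 1\% levels. Their test is therefore uniformly valid under positive quadrant dependence. The user need not know which observations are paired, or how many.

\emph{Unrestricted dependence.} Take $C_0=C_-$ and $\kappa=1$. The kernel \eqref{eq:kernel} becomes $\min\{u,v,1-u,1-v\}$. This is the kernel of $\beta(u\wedge(1-u))$, where $\beta$ is a standard Brownian motion. Hence
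\[
S(C_-)\ \text{ has the distribution of }\ 2^{-1/2}\int_0^1\beta(t)_+\dd t ,
\]
a Brownian area studied by Perman and Wellner (1996). Since $C^\kappa\ge C_-$, the resulting critical value is valid for every $\kappa$. It satisfies
\begin{equation}\label{eq:bracket}
\Phi^{-1}(1-\alpha)/\sqrt6\ \le\ c_{1-\alpha}(C_-)\ \le\ \sqrt2\,c_{1-\alpha}(\Pi).
\end{equation}
The lower bound comes from $S(C_-)\ge\int G_{C_-}$. The upper bound comes from representing $G_{C_-}(u)$ as $(G_\Pi(u)+G_\Pi(1-u))/\sqrt2$. At the 5\% level the two bounds are about $0.67$ and $0.68$.

Other choices of $C_0$ allow outside information to be used. Any pointwise lower bound that is itself a copula yields the smallest critical value compatible with that bound.

\subsection{Contact set estimation without the pairing}

Let $R=F_1\circ F_2^{-1}$ be the P-P curve, $\hat R$ the P-P plot, and $B_0=\{u\in(0,1):R(u)=u\}$ the contact set. Following Linton, Song and Whang (2010) and Beare and Clarke (2026), we may reduce the critical value by estimating $B_0$. Choose $\tau_n\to\infty$ with $T_n^{-1/2}\tau_n\to0$, and set
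\[
\hat B_0=\big\{u\in(0,1):T_n^{1/2}(\hat R(u)-u)>-\tau_n\big\}.
\]
Let $\tilde c_{1-\alpha}$ be the $(1-\alpha)$-quantile, given the data, of $\int_{\hat B_0}G_\Pi(u)_+\dd u$, where $G_\Pi$ is independent of the data. This critical value makes no use of the pairing and never exceeds $c_{1-\alpha}(\Pi)$.

\begin{proposition}\label{prop:contact}
Suppose the data are iid matched pairs from a fixed distribution with continuous marginals, absolutely continuous $R$, and copula $C\ge\Pi$. If $\mathrm H_0$ holds, $B_0$ has positive measure and $\alpha\in(0,0.1]$, then $\limsup\Pp(\hat S>\tilde c_{1-\alpha})\le\alpha$. The limit is $\alpha$ if $C=\Pi$.
\end{proposition}

If $B_0$ has measure zero then $\hat S\to0$ in probability, and any fixed positive floor on the critical value controls the rejection probability, as in Beare and Clarke (2026).

\section{Relation to the Kolmogorov-Smirnov test}\label{sec:KS}

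With independent samples the KS test is calibrated by $\Pp(M(\Pi)>x)=e^{-2x^2}$. Its behavior under dependence is governed by the diagonal section $\delta(u)=C(u,u)$. Fredricks and Nelsen (1997) show that
\[
C_\delta(u,v)=\min\big\{u,\ v,\ \tfrac12(\delta(u)+\delta(v))\big\}
\]
is a copula with the same diagonal. Two examples matter here. The choice $\delta(u)=(2u-1)_+$ gives the copula $C_{\mathrm{rot}}$ of $(U,\,U+\frac12 \bmod 1)$ for uniform $U$. The choice $\delta(u)=u^2$ gives a copula $C_{\mathrm{sq}}$ satisfying $C_{\mathrm{sq}}\ge\Pi$.

\begin{proposition}\label{prop:KS}
Let $x>0$.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $C$ has diagonal $\delta$, then $\Pp(M(C)>x)\le\Pp(M(C_\delta)>x)\le4\bar\Phi(\sqrt2\,x)$.
\item The half-turn satisfies
\[
\Pp(M(C_{\mathrm{rot}})>x)=\sum_{j=1,3,5,\dots}\frac{8\,\bar\Phi(j\sqrt2\,x)}{j(4-j^2)}=\tfrac83\bar\Phi(\sqrt2\,x)-\tfrac8{15}\bar\Phi(3\sqrt2\,x)-\cdots .
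\]
\item $\Pp(M(C_{\mathrm{sq}})>x)>e^{-2x^2}$.
\item If $x\ge4.5$ and $\delta\ge\delta_0$ are diagonal sections, then $\Pp(M(C_\delta)>x)\le\Pp(M(C_{\delta_0})>x)$. For such $x$, therefore, $\Pp(M(C)>x)$ is maximized over all copulas by $C_{\mathrm{rot}}$, and over all $C\ge\Pi$ by $C_{\mathrm{sq}}$.
\end{enumerate}
\end{proposition}

By (iii), a single positively quadrant dependent copula makes the independent-sample KS test over-reject asymptotically at every level. By Proposition~\ref{prop:main}, no such copula does this to the WMW test at any level up to 10\%. This is a reason to prefer the WMW statistic when dependence cannot be estimated. Note also that $K_\Pi-K_{C_{\mathrm{sq}}}$ is nonzero but vanishes on the diagonal. It is therefore not positive semidefinite, so an ordering of covariance operators could not have delivered Proposition~\ref{prop:main}.

The countermonotone copula gives $\Pp(M(C_-)>x)=2\bar\Phi(\sqrt2\,x)$, which at conventional levels is about three quarters of the value in (ii). Parts (i) and (ii) place the worst-case limiting rejection probability of the nominal 5\% KS test between $0.111$ and $0.167$. They also bracket the smallest KS critical value that is valid for all copulas. Table~\ref{tab} collects the numbers.

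\begin{table}[ht]
\centering
\caption{Asymptotic critical values for matched pairs. Each interval contains the smallest value valid for all copulas. The WMW upper limits inherit the rounding of the Schmid-Trede table.}\label{tab}
\medskip
\begin{tabular}{ccccc}
\toprule
&\multicolumn{2}{c}{Wilcoxon-Mann-Whitney}&\multicolumn{2}{c}{Kolmogorov-Smirnov}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
$\alpha$& all $C\ge\Pi$ & all $C$ & $C=\Pi$ & all $C$\\
\midrule
.10&0.39&$[0.52,0.55]$&1.073&$[1.259,1.386]$\\
.05&0.48&$[0.67,0.68]$&1.224&$[1.471,1.585]$\\
.01&0.68&$[0.95,0.96]$&1.517&$[1.891,1.985]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Final remarks}\label{sec:final}

For the one-sided WMW statistic, the effect of dependence on asymptotic size at conventional levels is ordered by the copula itself. When pairs are observed, the bootstrap of Beare and Clarke (2026) remains the way to convert positive dependence into power. When they are not observed, the results above give critical values that are valid and, as constants, cannot be reduced.

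The solution for the KS statistic is less complete. The least favorable copulas are identified only for $x\ge4.5$, which is far beyond conventional levels. At the 5\% level we have proved only the bracket in Table~\ref{tab}, although we expect its lower end to be the true value. The constants $z_p$ in Proposition~\ref{prop:gauss} are not claimed to be optimal. In particular, we do not know whether the quadratic statistic is protected by positive quadrant dependence at the 5\% level.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:key} proves the lemma on which Proposition~\ref{prop:gauss} depends. Section~\ref{sec:pg} proves that proposition, and Section~\ref{sec:ps} derives its statistical consequences. Section~\ref{sec:pk} treats the KS statistic.

\subsection{Densities of convex functionals on cones}\label{sec:key}

The inequality of Ehrhard (1983) states that, for the standard Gaussian measure $\gamma$, convex sets $A,B$ and $t\in[0,1]$,
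\[
\Phi^{-1}\big(\gamma(tA+(1-t)B)\big)\ge t\,\Phi^{-1}(\gamma(A))+(1-t)\,\Phi^{-1}(\gamma(B)).
\]
A familiar consequence is that a convex function of a Gaussian vector has a nonincreasing density beyond its median. We need a similar statement after the distribution is restricted to a cone, which may have arbitrarily small probability. Differential forms of Ehrhard's inequality are studied by Kolesnikov and Milman (2017). The integration by parts below is the classical Riccati method for determining the sign of a quadratic form.

\begin{lemma}\label{lem:key}
Let $(Y,Y')$ be standard normal in $\mathbb R^l\times\mathbb R^{l'}$, with $l\ge1$, and let $f$ be a convex function of polynomial growth on this space. Let $h:\mathbb R^l\to[0,\infty)$ be measurable, bounded on the unit sphere, and positively homogeneous of degree $j\ge0$. Put $k=j+l-1$, and suppose that either
\[
\text{\upshape(a)}\ \ z\ge\sqrt{k+1},\qquad\text{or}\qquad\text{\upshape(b)}\ \ k\le1\ \text{ and }\ z=1.28 .
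\]
If $\epsilon>0$ and $\E\,\Phi\big((x-f(Y,Y'))/\epsilon\big)>\Phi(z)$, then
\[
\E\Big[h(Y)\,\frac{\partial^2}{\partial x^2}\Phi\Big(\frac{x-f(Y,Y')}{\epsilon}\Big)\Big]\le0 .
\]
\end{lemma}

\begin{proof}
By convolving $f$ with a Gaussian kernel of vanishing variance and using dominated convergence, we may assume that $f$ is smooth with derivatives of polynomial growth.

\emph{Step 1: reduction to a ray.} Define $\zeta$ by
\[
\Phi(\zeta(y,x))=\E\,\Phi\big((x-f(y,Y'))/\epsilon\big)=\Pp\big(f(y,Y')+\epsilon N\le x\big),
\]
where $N$ is an independent standard normal variable. The function $\zeta$ is finite and smooth. By Ehrhard's inequality it is jointly concave in $(y,x)$.

Fix the given $x$. If $y\mapsto b+\langle v,y\rangle$ is a tangent plane of $\zeta(\cdot,x)$, then
\[
\Phi(z)<\E\,\Phi(\zeta(Y,x))\le\E\,\Phi(b+\langle v,Y\rangle)=\Phi\big(b/\sqrt{1+|v|^2}\big).
\]
Fix a unit vector $\omega$ and regard $\zeta$ as a function of $(r,x)$, where $y=r\omega$. Put $q=-\zeta_r$ and $t=rq$. The tangent plane at $r\omega$ has $b=\zeta+t$ and $|v|\ge|q|$. Therefore
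\begin{equation}\label{eq:tangent}
\zeta+t\ge z\sqrt{1+q^2},\qquad r^2+\zeta^2\ge z^2,
\end{equation}
where the second inequality follows from the first by Cauchy-Schwarz.

Put $g=\zeta_x$ and $w=r^k\phi(r)\phi(\zeta)$. The second derivative of $\Phi(\zeta)$ in $x$ is bounded and equals $\phi(\zeta)(\zeta_{xx}-\zeta g^2)$. Passing to polar coordinates, we see that it suffices to prove
\begin{equation}\label{eq:goal}
\int_0^{r_0}w\,(\zeta_{xx}-\zeta g^2)\dd r\le0\quad\text{for every }r_0>0 .
\end{equation}

\emph{Step 2: integration by parts.} Let $V:\mathbb R\to\mathbb R$ be continuous and piecewise smooth, with $V(s)\ge s$ for all $s$. Below, $V$ and $V'$ are evaluated at $\zeta$. Put
\[
m=t+V,\qquad a=r/m,\qquad Q=r^2+\zeta V .
\]
By \eqref{eq:tangent} we have $m\ge z$, so $a$ is nonnegative and locally Lipschitz, and vanishes at $r=0$. Evaluating the negative semidefinite Hessian of $\zeta$ at the vector $(ag,1)$ gives $\zeta_{xx}\le a^2g^2q_r-2agg_r$. Hence the integral in \eqref{eq:goal} is at most
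\[
\int_0^{r_0}g^2\big[(wa)_r+wa^2q_r-w\zeta\big]\dd r-(wag^2)(r_0).
\]
The boundary term is nonpositive. Almost everywhere,
\[
\frac{w_r}{w}=\frac kr-r+\zeta q,\qquad a_r+a^2q_r=\frac{V+tV'}{m^2}.
\]
The expression in square brackets therefore equals $-wm^{-2}[m(Q-k)-V-tV']$. It remains to choose $V$ so that \eqref{eq:tangent} implies
\begin{equation}\label{eq:super}
V\,(Q-k-1)+t\,(Q-k-V')\ge0 .
\end{equation}
In case (a), take $V(s)=s$. The left-hand side of \eqref{eq:super} is then $m(r^2+\zeta^2-k-1)$, which is nonnegative by \eqref{eq:tangent}.

\emph{Step 3: case} (b). The left-hand side of \eqref{eq:super} is decreasing in $k$, so we may take $k=1$. We have $z^2=1.6384$. Set
\[
\lambda=0.625,\qquad c=\lambda\sqrt{\pi/2}=0.7833\ldots,\qquad \eta=z^2-1-\lambda=0.0134,
\]
and define
\[
V(s)=\begin{cases}\lambda\,\Phi(s)/\phi(s),&s\le0,\\ c+\lambda s,&0\le s\le0.7,\\ s+c-0.2625,&s\ge0.7.\end{cases}
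\]
This function is continuous and positive, and $V(s)-s\ge0.52$ for $s\ge0$. We must show that
\begin{equation}\label{eq:super1}
t\,(Q-1-V')\ge V\,(2-Q).
\end{equation}

If $\zeta\ge0.7$, then $V'=1$ and \eqref{eq:super1} reads $m(Q-2)\ge0$. This holds because $Q\ge z^2+0.52\,\zeta>2$. In the remaining two cases $t\ge z-\zeta>0$, so $r$ and $q$ are positive.

Suppose that $\zeta\le0$. Then $V\le c$ and $V'=\lambda+\zeta V$, so that $Q-1-V'=r^2-z^2+\eta$. Dividing the first inequality in \eqref{eq:tangent} by $q$ gives $r\ge z\sqrt{1+q^{-2}}+|\zeta|/q$. In particular $r\ge z$ and $1/q=r/t\ge z/t$. Squaring, we obtain $r^2\ge z^2+z^4/t^2+2z^2|\zeta|/t$. Thus
\[
t\,(Q-1-V')\ge\eta t+\frac{z^4}{t}+2z^2|\zeta|\ge2z^2\sqrt\eta+2z^2|\zeta|\ge0.37+3|\zeta| .
\]
On the other hand, $V(2-Q)\le c(2-z^2)+c^2|\zeta|\le0.29+|\zeta|$. So \eqref{eq:super1} holds.

Finally, suppose that $0\le\zeta\le0.7$. Then $Q-1-V'=r^2-z^2+P$, where $P=\eta+c\zeta+\lambda\zeta^2$. Squaring the first inequality in \eqref{eq:tangent}, and using $1/(1+y)\ge1-y$ for $y>-1$, gives
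\[
r^2\ge\frac{z^2t^2}{(t+\zeta)^2-z^2}\ge z^2-\frac{2z^2\zeta}{t}+\frac{z^2(z^2-\zeta^2)}{t^2}.
\]
Consequently
\[
t\,(Q-1-V')\ge 2z\sqrt{z^2-\zeta^2}\,\sqrt P-2z^2\zeta\ge2.74\sqrt P-3.28\,\zeta .
\]
The last expression is concave in $\zeta$, because $c^2>4\lambda\eta$. It exceeds $0.317$ at $\zeta=0$ and $0.256$ at $\zeta=0.7$, so it is at least $0.31-0.08\,\zeta$. Since $Q\ge z^2+0.52\,\zeta$, we also have
\[
V(2-Q)\le(c+\lambda\zeta)(0.362-0.52\,\zeta)\le0.29-0.18\,\zeta .
\]
This proves \eqref{eq:super1}.
\end{proof}

\subsection{The comparison inequality}\label{sec:pg}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
We begin in finite dimensions. Let $\Sigma$ and $\Sigma'$ be positive definite matrices with $\Sigma_{ij}\le\Sigma'_{ij}$ for all $i,j$. Let $F(\xi)=\sum_i\mu_i(\xi_i)_+^p$, where $\mu_i\ge0$. Fix $\epsilon>0$, and put
\[
\chi(s)=\Phi\big((x-s)/\epsilon\big),\qquad \psi(\theta)=\E\,\chi(F(\xi^\theta)),\qquad \xi^\theta\sim N\big(0,(1-\theta)\Sigma'+\theta\Sigma\big).
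\]
We claim that
\begin{equation}\label{eq:claim}
\psi(0)>\Phi(z_p)\quad\text{implies}\quad\psi(1)\ge\psi(0).
\end{equation}

If $t_+^p$ is replaced by a smooth convex mollification, the Gaussian interpolation formula gives
\[
\psi'(\theta)=\frac12\sum_{i,j}(\Sigma_{ij}-\Sigma'_{ij})\,\E\big[\chi''(F)\,\partial_iF\,\partial_jF+\chi'(F)\,\partial_{ij}F\big],
\]
with all functions evaluated at $\xi^\theta$. The Hessian of $F$ is diagonal and nonnegative, and $\chi'\le0$, so the terms containing $\chi'$ make a nonnegative contribution. Drop them, integrate in $\theta$, and remove the mollification by dominated convergence. For the original $F$ and $\theta_1<\theta_2$, this yields
\begin{equation}\label{eq:interp}
\psi(\theta_2)-\psi(\theta_1)\ge\frac12\int_{\theta_1}^{\theta_2}\sum_{i,j}(\Sigma_{ij}-\Sigma'_{ij})\,\E\big[\chi''(F)\,\partial_iF\,\partial_jF\big]\dd\theta ,
\end{equation}
where $\partial_iF=p\mu_i\xi_i^{p-1}$ for $\xi_i>0$, and $\partial_iF=0$ otherwise.

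Fix $i$, $j$ and $\theta$. Write $\xi^\theta$ as a linear function of a standard normal vector $(Y,Y')$ in such a way that $\xi_i^\theta$ and $\xi_j^\theta$ depend only on $Y\in\mathbb R^l$. Here $l=1$ if $i=j$, and $l=2$ otherwise. Then $F(\xi^\theta)$ is convex in $(Y,Y')$, and $\partial_iF\,\partial_jF$ is a nonnegative function of $Y$ that is homogeneous of degree $2p-2$. Lemma~\ref{lem:key} applies with $k\le2p-1$ and $z=z_p$. It shows that every expectation in \eqref{eq:interp} is nonpositive whenever $\psi(\theta)>\Phi(z_p)$. The continuous function $\psi$ is therefore nondecreasing on every interval on which it exceeds $\Phi(z_p)$. This proves \eqref{eq:claim}.

For the general case, take finitely supported measures converging weakly to $\mu$. Add independent normal errors, with a common variance tending to zero, to the corresponding coordinates of $G$ and $G'$. This makes both covariance matrices positive definite and preserves their ordering. Let $\epsilon\to0$ as well. By continuity of paths, the two resulting variables $F+\epsilon N$ converge in distribution to $\int G_+^p\dd\mu$ and $\int(G')_+^p\dd\mu$.

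Let $x$ satisfy the hypothesis of the proposition, and let $x'>x$ be a continuity point of both limit distributions. The premise of \eqref{eq:claim} eventually holds at $x'$, so the asserted inequality holds at $x'$. Now let $x'\downarrow x$.
\end{proof}

\subsection{Rejection probabilities of the Wilcoxon-Mann-Whitney tests}\label{sec:ps}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
Let $\hat U_j$ be the empirical cdf of the iid uniform variables $F_j(X_i^j)$, $i\le n_j$. Almost surely $\hat F_j=\hat U_j\circ F_j$. Put $G_n=T_n^{1/2}(\hat U_1-\hat U_2)$. Since $F_1\le F_2$,
\[
\hat S\le\int(G_n)_+\dd\hat U_2,\qquad\hat M\le\sup G_n,
\]
with equality if $F_1=F_2$.

The process $G_n$ is a linear combination, with coefficients bounded by one, of two uniform empirical processes. It is therefore asymptotically equicontinuous, whatever their joint distribution. If $C_n$ is the average copula, the covariance kernel of $G_n$ is
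\[
u\wedge v-uv-\frac{\kappa_n}{2}\big(C_n(u,v)+C_n(v,u)-2uv\big),
\]
which converges to $K_{C^\kappa}(u,v)$. Moreover $G_n$ is a sum of independent centered terms whose common bound tends to zero. By Lindeberg's theorem, $G_n$ converges in distribution to $G_{C^\kappa}$ in the uniform metric. Finally, equicontinuity and the Glivenko-Cantelli theorem allow $\mathrm d\hat U_2$ to be replaced by Lebesgue measure with error $o_{\Pp}(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
If $C\ge C_0$ then $K_C\le K_{C_0}$ by \eqref{eq:kernel}. The first assertion follows from Proposition~\ref{prop:gauss} with $p=1$, since $\alpha<\bar\Phi(z_1)$.

Put $c=c_{1-\alpha}(C_0^\kappa)$. A nonzero centered Gaussian process with continuous paths is somewhere positive with probability at least $1/2$. Hence $c>0$ and $\Pp(S(C_0^\kappa)>c)=\alpha$. Take any sequence $\Pp_n\in\mathcal P_n(C_0)$. Copulas are uniformly Lipschitz, so every subsequence has a further subsequence along which the average copula converges uniformly to some $C\ge C_0$. Along it, Lemma~\ref{lem:limit} and Proposition~\ref{prop:gauss} give
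\[
\limsup\Pp_n(\hat S>c)\le\Pp(S(C^\kappa)>c)\le\Pp(S(C_0^\kappa)>c)=\alpha .
\]
When $F_1=F_2$ and $C=C_0$, the statistic converges in distribution to $S(C_0^\kappa)$. The cdf of this limit is strictly increasing at $c$, which proves the remaining assertions.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contact}]
We use two results of Beare and Clarke (2026). Their Proposition 2.1, together with the fact that $R'=1$ almost everywhere on $B_0$, shows that $\hat S$ converges in distribution to $\int_{B_0}G_C(u)_+\dd u$. Their Lemma 8.3 shows that $T_n^{1/2}(\hat R(u)-R(u))=O_{\Pp}(1)$ at each $u\in(0,1)$ where $R$ is differentiable.

By the second result and Fubini's theorem, the Lebesgue measure of $\hat B_0\triangle B_0$ tends to zero in probability. Hence $\tilde c_{1-\alpha}$ converges in probability to the $(1-\alpha)$-quantile of $\int_{B_0}G_\Pi(u)_+\dd u$, which is positive. Now apply Proposition~\ref{prop:gauss} with $\mu$ equal to Lebesgue measure restricted to $B_0$.
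\end{proof}

\subsection{Rejection probabilities of the Kolmogorov-Smirnov test}\label{sec:pk}

\begin{proof}[Proof of Proposition~\ref{prop:KS}\textup{(i)--(iii)}]
(i) A diagonal section is nondecreasing and 2-Lipschitz, with $\delta(u)\le u$ and $\delta(1)=1$. The endpoints of the window $[\delta(u)/2,\,u-\delta(u)/2]$ therefore move monotonically through $[0,1/2]$. For $u\le v$, the windows at $u$ and $v$ overlap in an interval of length $(u-\frac12\delta(u)-\frac12\delta(v))_+=K_{C_\delta}(u,v)$. We may thus write
\begin{equation}\label{eq:scan}
G_{C_\delta}(u)=\beta\big(u-\delta(u)/2\big)-\beta\big(\delta(u)/2\big).
\end{equation}
The square $[u,v]^2$ has nonnegative $C$-measure, so $C(u,v)+C(v,u)\le\delta(u)+\delta(v)$. Together with $C(u,v)\le u\wedge v$, this gives $K_C\ge K_{C_\delta}$, with equality on the diagonal. Slepian's inequality yields the first bound.

By \eqref{eq:scan}, $M(C_\delta)\le\max_{s\le t\le1/2}(\beta(t)-\beta(s))$. By L\'evy's theorem this maximum is distributed as $\max_{t\le1/2}|\beta(t)|$. The reflection principle now gives the second bound.

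(ii) By \eqref{eq:scan} and scaling, $\sqrt2\,M(C_{\mathrm{rot}})$ is distributed as $\max\{\max\beta,\ \beta(1)-\min\beta\}$, with extrema taken over $[0,1]$. Put $b=\sqrt2\,x$. Given $\beta(1)=y<b$, this maximum is at most $b$ exactly when the path stays in $[y-b,b]$, an interval of length $w=2b-y$. The method of images gives
\[
\Pp(M(C_{\mathrm{rot}})\le x)=\int_b^\infty\sum_{j\in2\mathbb Z+1}\big[\phi(2b+jw)-\phi(jw)\big]\dd w
=\sum_{j=1,3,\dots}\frac{\bar\Phi((j+2)b)+\bar\Phi((j-2)b)-2\bar\Phi(jb)}{j}.
\]
Using $\bar\Phi(-b)=1-\bar\Phi(b)$ and collecting terms proves (ii).

(iii) Choose smooth $f,g\ge0$ with compact supports in $(0,\frac12)$ and $(\frac12,1)$ respectively, normalized so that $\int f'^2=\int g'^2=1$. The variables $\xi=\int f'\dd G_\Pi$ and $\xi'=\int g'\dd G_\Pi$ are independent standard normals, and they are independent of the residual process $G_\Pi-\xi f-\xi'g$. Give $(\xi,\xi')$ correlation $\rho$ and leave the residual unchanged. The resulting process has kernel
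\[
K_\Pi(u,v)+\rho\big(f(u)g(v)+g(u)f(v)\big).
\]
Let $\pi(\rho)$ be the probability that its maximum is at most $x$. Differentiating the bivariate normal density gives $\pi'(0)=\E[\xi\xi'\,1(M(\Pi)\le x)]$.

Condition on $G_\Pi(\frac12)=y<x$. The two halves of the path are then independent, and the conditional expectation is a product of two factors. Given the residual, the event that the left half stays below $x$ is either empty or of the form $\{\xi\le t\}$ with $t$ finite, and it is nonempty with positive probability. The first factor is therefore strictly negative, and likewise the second. Hence $\pi'(0)>0$.

On the product of the supports of $f$ and $g$, the difference $K_\Pi-K_{C_{\mathrm{sq}}}=C_{\mathrm{sq}}-\Pi$ is bounded away from zero. For small $\rho<0$ the displayed kernel is thus at least $K_{C_{\mathrm{sq}}}$, with the same diagonal. Slepian's inequality gives $\Pp(M(C_{\mathrm{sq}})\le x)\le\pi(\rho)<\pi(0)=1-e^{-2x^2}$.
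\end{proof}

For part (iv) we discretize \eqref{eq:scan}. Let $e_1,\dots,e_n$ be independent standard normal variables. A \emph{lattice path} goes from $(0,0)$ to $(n,n)$ through integer points $(d,a)$ with $d\le a$, raising one coordinate by one at each step. The point $(d,a)$ carries the \emph{window sum} $\sum_{d<i\le a}e_i$.

\begin{lemma}\label{lem:flip}
Let a lattice path pass successively through $(d,a)$, $(d+1,a)$ and $(d+1,a+1)$. If $x\ge6.1\sqrt n$, then replacing the middle point by $(d,a+1)$ does not increase the probability that all window sums on the path are at most $x$.
\end{lemma}

\begin{proof}
Put $Z=e_{d+1}$ and $Z'=e_{a+1}$. Call $e_{d+2},\dots,e_a$ the core variables. Let $s=a-d-1$ be their number and $J$ their sum. The $e_i$ other than $Z$, $Z'$ and the core are the outer variables. The replacement changes the middle sum from $J$ to $J+Z+Z'$. We interpolate with
\[
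I=J+Y,\qquad Y=\theta(Z+Z')+\sqrt{2\theta(1-\theta)}\,N,\qquad0\le\theta\le1,
\]
where $N$ is an independent standard normal variable.

The other windows form three groups. The left group consists of the earlier windows containing $Z$. The right group consists of the later windows containing $Z'$. The remaining windows contain only outer variables; let $A_0$ be the event that all their sums are at most $x$. The largest sums in the left and right groups are $J+Z+V_L$ and $J+Z'+V_R$, where $V_L$ and $V_R$ do not involve $(Z,Z',N)$.

Let $H_\theta$ be the joint cdf of $(Z,Z',Y)$. The interpolated probability is
\[
\psi(\theta)=\E\big[1_{A_0}H_\theta(x-J-V_L,\ x-J-V_R,\ x-J)\big].
\]
It is continuous on $[0,1]$. The variable $Y$ has variance $2\theta$ and covariance $\theta$ with each of $Z$ and $Z'$. For $0<\theta<1$, the identity of Plackett (1954) therefore gives $\partial_\theta H_\theta=(\partial_1+\partial_2+\partial_3)\partial_3H_\theta$. Hence $\psi'(\theta)=g'(x)$, where
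\[
g(y)=\E\big[1_{A_0}\,\partial_3H_\theta(y-J-V_L,\ y-J-V_R,\ y-J)\big].
\]
Let $A_L$ and $A_R$ be the events that $I$ is at least every sum in the left and right group respectively. Then $g$ is the density of $I$ on the event $A=A_0\cap A_L\cap A_R$. This event is convex in the underlying Gaussian variables, so $g$ is log-concave. It suffices to show that its mode is less than $6.1\sqrt n$.

The variables $e_L=Y-Z$ and $e_R=Y-Z'$ are independent standard normals. We have $I=J+\theta(e_L+e_R)+N'$, where $N'$ is centered normal and independent of $e_L$, $e_R$, the core and the outer variables. Moving outward from the middle point, the differences between $I$ and the left sums form a random walk with standard normal steps. Its first step is $e_L$. The subsequent steps are the core variables in decreasing order of index, interleaved with negatives of outer variables on the left. The right walk is similar: it starts with $e_R$ and meets the core in increasing order. Each walk has between $s+1$ and $n$ steps, and $A_L$ and $A_R$ are the events that the walks stay nonnegative.

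By the Sparre Andersen theorem (Feller, 1971, Chapter XII), such a walk stays nonnegative for $k$ steps with probability
\[
u_k=\binom{2k}{k}4^{-k}\in\big[\,1/(2\sqrt k),\ 1/\sqrt{\pi k}\,\big].
\]
Take $k=1+\lfloor s/2\rfloor\le n/2$. The first $k$ steps of the two walks use disjoint sets of variables. Let $\nu$ be the distribution conditional on both walks staying nonnegative for those steps.

The events $A_0,A_L,A_R$ are increasing in $e_L$, $e_R$, the core variables and the negated outer variables. The Brownian bound used in part (i) gives $\Pp(A_0)\ge1-4\bar\Phi(6.1)>2/3$. By Harris's inequality,
\[
\nu(A)\ge\tfrac23\,u_n^2/u_k^2\ge k/(2n).
\]

Next we bound $\E_\nu I$. By optional stopping, the expectation of a walk at time $k$, restricted to the event that it has stayed nonnegative, is at most its mean undershoot on first becoming negative. For normal steps this is at most $\sqrt{2/\pi}<0.8$. The first $k$ steps of each walk thus have total $\nu$-mean at most $1.6\sqrt k$. Each of these steps has nonnegative $\nu$-mean by Harris's inequality, and its coefficient in $I$ lies in $[0,1]$. All other variables have $\nu$-mean zero. Therefore $\E_\nu I\le3.2\sqrt k$.

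Put $\sigma^2=\operatorname{Var}I=s+2\theta\le\min\{n,3k\}$. Reweighting a Gaussian distribution by a log-concave function cannot increase the variance of a linear functional (Brascamp and Lieb, 1976). Applied to the exponential tilts of $\nu$, this gives $\E_\nu\exp(t(I-\E_\nu I))\le\exp(t^2\sigma^2/2)$. Jensen's inequality on $A$, optimized over $t>0$, then yields
\[
\E(I\mid A)\le\E_\nu I+\sigma\sqrt{2\log(1/\nu(A))}\le3.2\sqrt k+\sqrt{6k\log(2n/k)}\le4.31\sqrt n .
\]
The same variance bound gives $\operatorname{Var}(I\mid A)\le n$. The mode of a unimodal distribution lies within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951). The mode of $g$ is therefore at most $(4.31+\sqrt3)\sqrt n<6.1\sqrt n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:KS}\textup{(iv)}]
Associate with $\delta$ the lattice path $d_j=\lfloor n\delta(j/(2n))\rfloor$, $a_j=j-d_j$, for $0\le j\le2n$, and do the same for $\delta_0$. The window lengths $a_j-d_j$ for $\delta$ are no greater than those for $\delta_0$. If the two paths differ, choose a shortest window of the first path among the indices at which they differ. Both neighboring windows are longer, so the replacement in Lemma~\ref{lem:flip} can be made there, and it preserves the ordering of the paths. Finitely many replacements turn the first path into the second.

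Take $e_i=\sqrt{2n}\,[\beta(i/(2n))-\beta((i-1)/(2n))]$. By \eqref{eq:scan}, the largest window sums on the two paths, divided by $\sqrt{2n}$, converge almost surely to $M(C_\delta)$ and $M(C_{\delta_0})$. Since $4.5\sqrt2>6.1$, Lemma~\ref{lem:flip} gives the asserted inequality. The statements about maximizers now follow from (i), because every diagonal satisfies $\delta(u)\ge(2u-1)_+$, and $C\ge\Pi$ implies $\delta(u)\ge u^2$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Barrett, G.F., Donald, S.G. (2003). Consistent tests for stochastic dominance. \emph{Econometrica} 71, 71--104.
\item Beare, B.K., Clarke, J.D. (2026). Modified Wilcoxon-Mann-Whitney tests of stochastic dominance. arXiv:2210.08892, revised version.
\item Brascamp, H.J., Lieb, E.H. (1976). On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems. \emph{Journal of Functional Analysis} 22, 366--389.
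\item Davydov, Yu.A., Lifshits, M.A., Smorodina, N.V. (1998). \emph{Local Properties of Distributions of Stochastic Functionals}. American Mathematical Society.
\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica Scandinavica} 53, 281--301.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Fredricks, G.A., Nelsen, R.B. (1997). Copulas constructed from diagonal sections. In \emph{Distributions with Given Marginals and Moment Problems}, 129--136. Kluwer.
\item Hang, D., Tang, Y., Wang, R., Wang, X. (2026). Two-sample testing with hidden pairing: calibration and detection. arXiv:2612.23593.
\item Hollander, M., Pledger, G., Lin, P.-E. (1974). Robustness of the Wilcoxon test to a certain dependency between samples. \emph{Annals of Statistics} 2, 177--181.
\item Johnson, N.L., Rogers, C.A. (1951). The moment problem for unimodal distributions. \emph{Annals of Mathematical Statistics} 22, 433--439.
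\item Kolesnikov, A.V., Milman, E. (2017). Sharp Poincar\'e-type inequality for the Gaussian measure on the boundary of convex sets. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2169. Springer.
\item Lehmann, E.L. (1966). Some concepts of dependence. \emph{Annals of Mathematical Statistics} 37, 1137--1153.
\item Linton, O., Maasoumi, E., Whang, Y.-J. (2005). Consistent testing for stochastic dominance under general sampling schemes. \emph{Review of Economic Studies} 72, 735--765.
\item Linton, O., Song, K., Whang, Y.-J. (2010). An improved bootstrap test of stochastic dominance. \emph{Journal of Econometrics} 154, 186--202.
\item M\"uller, A. (2001). Stochastic ordering of multivariate normal distributions. \emph{Annals of the Institute of Statistical Mathematics} 53, 567--575.
\item Perman, M., Wellner, J.A. (1996). On the distribution of Brownian areas. \emph{Annals of Applied Probability} 6, 1091--1111.
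\item Plackett, R.L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item Schmid, F., Trede, M. (1996). Testing for first-order stochastic dominance: a new distribution-free test. \emph{The Statistician} 45, 371--380.
\item Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. \emph{Bell System Technical Journal} 41, 463--501.
\item Sz\'ekely, G.J., Bakirov, N.K. (2003). Extremal probabilities for Gaussian quadratic forms. \emph{Probability Theory and Related Fields} 126, 184--202.
\end{list}

\end{document}
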